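\documentclass[10pt]{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact Convergence Regions of Randomly Scaled Accelerated Gradient Descent under Regularity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control theoretic analyses of momentum methods under the Regularity Condition (RC) never use the fact that the feedback is a gradient. For momentum $\beta$ near one, they certify only step sizes of order $(1-\beta)^2$. We ask what changes when each update is multiplied by an independent random number of mean one. With exponential multipliers, Heavy-ball converges linearly in mean square on all functions satisfying RC if and only if $\alpha L<1-\beta^2$, where $\alpha$ is the step size and $L$ is the upper slope of the RC sector. The worst case is a quadratic, although the loss may be nonsmooth and its minimizers may form any closed set. We then determine exactly which parameters work at every level of conditioning, for Heavy-ball with a general multiplier distribution and for Nesterov's method with exponential multipliers. For Heavy-ball, the exponential distribution is the only one that allows step sizes of order $1-\beta$.
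\end{abstract}

\section{Introduction}

A first-order method can be studied as a linear system in feedback with the gradient of the loss \cite{LRP}. Xiong, Chi, Hu and Zhang \cite{XCHZ} applied this view to the Regularity Condition (RC) of \cite{CLS}, which holds for several nonconvex estimation problems. They obtained explicit convergence regions for accelerated gradient descent (AGD), including Heavy-ball (HB) and Nesterov's accelerated gradient (NAG). Their test is the circle criterion, which was later used in \cite{UPS} to tune HB.

These regions are thin at the momentum values used in practice. Let $L$ be the upper slope of the sector defined by RC. For ill-conditioned problems, HB is certified up to $\alpha L\approx 2(1-\beta)^2/(1+\beta)$, which is about $0.01$ at $\beta=0.9$. If the gradient were $L$-Lipschitz, an energy argument would allow $\alpha L<2(1-\beta)$ \cite{ZK}. Under RC that argument is unavailable, because the gradients at the iterates do not determine how the loss changes between them. Control theory has the same difficulty. The Popov criterion \cite{Popov} uses the integral of the nonlinearity as a storage function, but its classical discrete-time versions require monotonicity or a slope bound \cite{JL}.

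This paper asks whether randomizing the length of each update enlarges the convergence region under RC, and how the region depends on the distribution used. We give three answers. First, HB with exponential multipliers is stable exactly when $\alpha L<1-\beta^2$, for every pair of RC constants. Second, for a general distribution, the parameters for which HB is stable at every level of conditioning are given by a formula in two numbers: the variance, and a chi-square type distance from memorylessness. Third, we find the corresponding exact region for NAG and the methods between HB and NAG, with exponential multipliers. Sufficiency follows from Lyapunov functions that contain the loss. Most of the work is in necessity, where one function, fixed before the multipliers are drawn, has to make a random trajectory grow.

Exponential scaling, and the identity that makes it useful, are due to Zhang and Cutkosky \cite{ZC}, following the sampling of a random point on each step in \cite{CMO}. Those papers find approximate stationary points of Lipschitz losses. Exponential clocks also drive continuized acceleration \cite{Even}, which has been analyzed for smooth nonconvex losses under quasar convexity and aiming conditions \cite{WW,Hermant}. Randomized schedules for HB are studied in \cite{HZ}. To our knowledge, convergence regions under RC have not been determined for any of these randomizations. Our counterexamples use the familiar device of a new orthogonal direction at each step, as in the proof that gradient descent is optimal under conditions close to RC \cite{GIGM}. We claim larger regions, and make no claim of a faster worst-case rate than gradient descent.

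Section 2 defines the problem. Section 3 presents the tools for stability and instability. Section 4 gives the regions, and Section 5 treats local RC. Proofs are in the appendix.

\section{Problem background}

We minimize a locally Lipschitz function $f:\R^n\to\R$. The symbol $\nabla f$ denotes a Borel vector field for which the chain rule holds almost everywhere along every $C^1$ curve. This covers $C^1$ functions, and semialgebraic functions with any Borel selection of Clarke subgradients \cite{BP}.

\subsection{Regularity Condition}

\begin{defn}
Let $\mu,\lambda>0$ and $\mu\lambda\le1$. A function $f$ with minimizer $x^\star$ satisfies RC$(\mu,\lambda)$ if
\begin{equation}\label{eq:rc}
\ip{\nabla f(y)}{y-x^\star}\ge\frac\mu2\|\nabla f(y)\|^2+\frac\lambda2\|y-x^\star\|^2\qquad\text{for all }y.
\end{equation}
Let $X$ be the set of global minimizers, and let $\Pi(y)$ be a Borel selection of a nearest point of $X$. We say that $f$ satisfies RC$(\mu,\lambda)$ relative to $X$ if \eqref{eq:rc} holds with $\Pi(y)$ in place of $x^\star$.
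\end{defn}

The second form is the one that arises in phase retrieval, where the solution is determined only up to a phase \cite{CLS}. We normalize $\min f=0$, and $x^\star=0$ in the first form. Put
\[
b(\lambda)=\frac{\sqrt{1-\mu\lambda}}{\mu},\qquad m=\frac1\mu-b(\lambda),\qquad L=\frac1\mu+b(\lambda).
\]
Then $L<2/\mu$, and $L\to2/\mu$ in the ill-conditioned limit $\lambda\to0$.

\subsection{Accelerated gradient descent with random scaling}

Let $s_0,s_1,\dots$ be independent copies of a positive random variable $s$ with mean one, variance $\sigma^2$ and finite moments of all orders. For $\alpha>0$, $0\le\beta_1<1$ and $\beta_2\ge0$, start from $y_0$ and $v_0=0$, let $g_k=\nabla f(y_k)$, and iterate
\begin{equation}\label{eq:agd}
v_{k+1}=\beta_1v_k-\alpha g_k,\qquad
\Delta_k=(1+\beta_2)v_{k+1}-\beta_2v_k,\qquad
y_{k+1}=y_k+s_k\Delta_k.
\end{equation}
When $s\equiv1$, the points $z_k=y_k-\beta_2v_k$ follow the general AGD method of \cite{XCHZ}. HB is the case $(\beta_1,\beta_2)=(\beta,0)$, and NAG is the case $(\beta_1,\beta_2)=(\beta,\beta)$.

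\begin{defn}
The method is stable under RC$(\mu,\lambda)$ if there are $C$ and $\rho<1$ such that
\begin{equation}\label{eq:stable}
\E\|y_k-x^\star\|^2\le C\rho^k\|y_0-x^\star\|^2
\end{equation}
for all $k$, all dimensions $n$, all $y_0$ and all $f$ satisfying RC$(\mu,\lambda)$.
\end{defn}

By the Borel--Cantelli lemma, stability implies almost sure linear convergence.

\section{A control view on random scaling}

\subsection{AGD as an integrator with multiplicative noise}

Define
\[
H=\frac{\alpha}{1-\beta_1},\qquad \gamma=\frac{\beta_1}{1-\beta_1}-\beta_2,\qquad x_k=y_k+\gamma v_k.
\]
Then \eqref{eq:agd} gives $x_{k+1}=x_k-Hg_k+(s_k-1)\Delta_k$. Write $\E_k$ for expectation given $s_0,\dots,s_{k-1}$. We obtain
\begin{equation}\label{eq:dist}
\begin{aligned}
\E_k\|x_{k+1}\|^2&=\|x_k\|^2-2H\ip{g_k}{y_k}+a_k,\\
a_k&:=H^2\|g_k\|^2-2H\gamma\ip{g_k}{v_k}+\sigma^2\|\Delta_k\|^2.
\end{aligned}
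\end{equation}
RC bounds $\ip{g_k}{y_k}$ from below. The term $a_k$ is large when the gradients keep feeding the momentum, and it is here that the loss can help.

\subsection{The loss as a storage function}

Since $\E s=1$, the measure $\PP(s>t)\,dt$ on $(0,\infty)$ has mass one.

\begin{defn}
If $\PP(s>t)\,dt$ has a square integrable density $\zeta$ with respect to the law of $s$, the defect of $s$ is
\[
\chi=\sqrt{1-1/\E\zeta(s)^2}\in[0,1).
\]
Otherwise the defect is $\chi=1$.
\end{defn}

If $s\equiv1$, then $\chi=1$. If $s$ is uniform on $(0,2)$, then $\zeta(t)=2-t$ and $\chi=1/2$.

\begin{lem}\label{lem:work}
Let $\nabla f$ grow at most linearly. Fix $y,\Delta\in\R^n$ and put $g^+=\nabla f(y+s\Delta)$. Then
\[
\Big|\E\ip{g^+}{\Delta}-(1-\chi^2)\,\E[f(y+s\Delta)-f(y)]\Big|\le\chi\|\Delta\|\sqrt{\E\|g^+\|^2}.
\]
Moreover, $\chi=0$ if and only if $s$ is exponential.
\end{lem}

The case $\chi=0$ is the identity of \cite{ZC}. It provides a Popov multiplier in discrete time with no slope restriction.

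\subsection{Instability from an open-loop input}

A \emph{probe} $p$ of length $N$ is a sequence of bounded continuous real functions $p_k$ of $(s_0,\dots,s_{k-1})\in[0,\infty)^k$, with $p_k=0$ for $k\ge N$. Feed $g_k=p_k$ into the first two equations of \eqref{eq:agd}, and define
\[
D(p)=\E\sum_{k\ge0}\big(a_k-H\mu p_k^2\big),\qquad
W(p)=\E\sum_{k\ge0}\int_0^{s_k}p_{k+1}(s_0,\dots,s_{k-1},t)\,\Delta_k\,dt.
\]
By \eqref{eq:dist}, $D(p)$ is the gain in squared distance if RC$(\mu,0)$ holds with equality. The quantity $W(p)$ is the accompanying change in the loss. RC forces $0\le f(y)\le\|y\|^2/\mu$, which explains the hypothesis below.

\begin{prop}\label{prop:unstable}
Suppose that $0<\mu W(p)<D(p)$ for some probe $p$. Then for every sufficiently small $\lambda>0$ there is $\rho>1$ with the following property. For every $T$ there are $n$, a unit vector $y_0\in\R^n$ and a $C^\infty$ function satisfying RC$(\mu,\lambda)$ such that
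\[
\E\|y_T\|^2\ge\rho^T/16.
\]
Also, for each fixed $A$, one can choose $T$ and the function so that $\PP(\|y_T\|\ge A)\to1$ as $\lambda\to0$.
\end{prop}

\begin{rem}
The function does not depend on the multipliers. The last assertion shows that the growth is typical, and is not caused by rare long steps.
\end{rem}

\section{Convergence conditions of randomly scaled AGD}

\subsection{Stability region of HB}

\begin{thm}\label{thm:exp}
HB with exponential multipliers is stable under RC$(\mu,\lambda)$ if and only if
\[
\alpha L<1-\beta^2.
\]
If this fails, then $\E y_k^2\not\to0$ for $f(y)=Ly^2/2$ on $\R$ and every $y_0\ne0$.
\end{thm}

Thus stability on the quadratics in the class implies stability on the whole class. This is the property that Aizerman conjectured for sector nonlinearities. It is false for deterministic HB, even on smooth strongly convex functions \cite{LRP}.

\subsection{Which distribution should be used?}

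For a general multiplier, define
\begin{equation}\label{eq:GHB}
\varrho=\sqrt{1-\beta^2+\beta^2\chi^2}-\beta\chi,\qquad
\theta=\frac{1+\beta+\sigma^2(1-\beta)}2,\qquad
\Gamma_{\rm HB}=\frac{\varrho^2}{\theta}.
\end{equation}

\begin{thm}\label{thm:hb}
Consider HB with multiplier $s$.
\begin{enumerate}
\item[(a)] If $\alpha L<\Gamma_{\rm HB}$, the method is stable under RC$(\mu,\lambda)$. If RC holds relative to an arbitrary closed set $X$ of minimizers, then \eqref{eq:stable} holds with the distance to $X$ on both sides.
\item[(b)] The method is stable under RC$(\mu,\lambda)$ for every $\lambda\in(0,1/\mu]$ if and only if $\alpha\le\mu\Gamma_{\rm HB}/2$. For larger $\alpha$, the conclusions of Proposition \ref{prop:unstable} hold.
\end{enumerate}
\end{thm}

For $s\equiv1$, the bound in (b) is $\mu(1-\beta)^2/(1+\beta)$, which is the limit of the region of \cite{XCHZ} as $\lambda\to0$. For exponential $s$, it is $\mu(1-\beta^2)/2$.

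\begin{cor}\label{cor:unique}
Fix the law of $s$ and let $\beta\to1$. If $s$ is exponential, then $\Gamma_{\rm HB}\sim2(1-\beta)$. For every other law, $\Gamma_{\rm HB}\sim(1-\beta)^2/\chi^2$. For all laws and all $\beta$, we have $\Gamma_{\rm HB}\le2(1-\beta)$.
\end{cor}

This follows from $\varrho(\varrho+2\beta\chi)=1-\beta^2$, $\theta\ge(1+\beta)/2$ and $\theta\to1$. In particular, even a law tuned to $\beta$ can improve on the exponential law by a factor of at most $2/(1+\beta)$.

\subsection{Stability region of NAG and general AGD}

\begin{thm}\label{thm:agd}
Let $s$ be exponential, and suppose that $\bar\beta:=\beta_2(1-\beta_1)\le\beta_1$. Put
\[
\Gamma=\frac{(1-\beta_1^2)(1+\bar\beta)}{(1+2\beta_2)(1-\beta_1\bar\beta)}.
\]
\begin{enumerate}
\item[(a)] If $\alpha L<\Gamma$, the method is stable under RC$(\mu,\lambda)$.
\item[(b)] The method is stable under RC$(\mu,\lambda)$ for every $\lambda\in(0,1/\mu]$ if and only if $\alpha\le\mu\Gamma/2$. For larger $\alpha$, the conclusions of Proposition \ref{prop:unstable} hold.
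\end{enumerate}
\end{thm}

The hypothesis covers all $0\le\beta_2\le\beta_1$. For NAG,
\[
\Gamma=\frac{(1-\beta^2)(1+\beta-\beta^2)}{(1+2\beta)(1-\beta^2+\beta^3)}\sim\frac23(1-\beta)\qquad(\beta\to1).
\]
The corresponding limit of the deterministic certificate in \cite{XCHZ} is $2(1-\beta)^2/(1-\beta+2\beta^2)$.

\subsection{Numerical example}

The table evaluates these formulas. Each entry is the bound on $2\alpha/\mu$ that is valid for all $\lambda$.

\begin{center}
\begin{tabular}{lccc}
\hline
& $\beta=0.5$ & $\beta=0.9$ & $\beta=0.99$\\
\hline
HB, deterministic \cite{XCHZ} & 0.333 & 0.0105 & 0.00010\\
HB, uniform on $(0,2)$ & 0.509 & 0.0322 & 0.00039\\
HB, exponential & 0.750 & 0.1900 & 0.01990\\
NAG, deterministic \cite{XCHZ} & 0.500 & 0.0116 & 0.00010\\
NAG, exponential & 0.536 & 0.0805 & 0.00681\\
\hline
\end{tabular}
\end{center}

The example in \cite{XCHZ} has $\mu=\lambda=0.5$ and $\alpha=0.1$, and HB is certified there for $\beta<0.5942$. Here $L=2+\sqrt3$, so Theorem \ref{thm:exp} allows $\beta<0.7917$.

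The gain is specific to large momentum. At $\beta=0$, exponential scaling halves the admissible step size. In the limit $\lambda\to0$, it enlarges the region of HB exactly when $\beta>\sqrt5-2$.

\section{Local Regularity Condition}

An unbounded multiplier can carry an iterate out of any neighborhood, so a local guarantee has to allow for a probability of failure.

\begin{thm}\label{thm:local}
Suppose that \eqref{eq:rc} holds for $\|y-x^\star\|\le R$, and that the method satisfies the condition of Theorem \ref{thm:hb}(a) or Theorem \ref{thm:agd}(a). Then, with probability at least $1-C\|y_0-x^\star\|^2/R^2$, all $y_k$ stay in this ball and converge linearly to $x^\star$. The constant $C$ depends only on $\alpha,\beta_1,\beta_2,L$ and the law of $s$.
\end{thm}

\section{Conclusions}

Random scaling lets a momentum method use the loss as a storage function with no smoothness assumption. Under RC, exponential multipliers raise the admissible step size from order $(1-\beta)^2$ to order $1-\beta$, and for HB no other distribution does so. Theorem \ref{thm:exp} is exact for each $(\mu,\lambda)$, already in dimension one. Theorems \ref{thm:hb} and \ref{thm:agd} are exact over all $\lambda$ and all dimensions. We have not determined those regions for a fixed $\lambda$ or a fixed dimension.

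\appendix

\section{RC as a Lipschitz condition}

Let $g=\nabla f(y)$, and let $u=y-x^\star$ or $u=y-\Pi(y)$. Completing the square turns \eqref{eq:rc} into
\begin{equation}\label{eq:ball}
\|g-u/\mu\|\le b(\lambda)\|u\|.
\end{equation}
So $g$ lies in the ball with diameter $[mu,Lu]$, and hence in the ball with diameter $[0,Lu]$. Therefore
\begin{equation}\label{eq:sector}
\ip gu\ge m\|u\|^2,\qquad \|g\|^2\le L\ip gu,\qquad \|g\|\le L\|u\|,\qquad 0\le f(y)\le\tfrac L2\|u\|^2.
\end{equation}
The last bound follows by integrating the third along the segment from $y-u$ to $y$.

For $x^\star=0$, \eqref{eq:ball} says that $\psi=f-\|\cdot\|^2/(2\mu)$ has $\|\nabla\psi(y)\|\le b(\lambda)\|y\|$. Let $\dd(y,y')$ be the infimum of $\int\|z\|\,\|dz\|$ over paths from $y$ to $y'$. This is a metric, and
\begin{equation}\label{eq:metric}
\dd(y,y')\ge\max\Big\{\tfrac12\big|\|y\|^2-\|y'\|^2\big|,\ \
\tfrac18\max(\|y\|,\|y'\|)\|y-y'\|,\ \
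(\|y\|-\|y-y'\|)\|y-y'\|\Big\}.
\end{equation}
The first bound integrates the radial motion. For the second, use the arc of length $\|y-y'\|/4$ starting at the endpoint of larger norm. For the third, use the arc of length $\|y-y'\|$ starting at $y$.

\begin{lem}\label{lem:ext}
Let $U\subset\R^n$ be an open set containing $0$ and a compact set $Y$. Suppose that $\psi:U\to\R$ vanishes near $0$, is locally a polynomial of degree at most two, and is $b'$-Lipschitz for $\dd$, where $b'<b(\lambda)$. Then some $C^\infty$ function $f$ satisfies RC$(\mu,\lambda)$ and has $\nabla f(y)=y/\mu+\nabla\psi(y)$ on $Y$.
\end{lem}

\begin{proof}
Extend $\psi$ to $\R^n$ by McShane's formula $\inf_{z\in U}[\psi(z)+b'\dd(y,z)]$. Then $\|\nabla\psi(y)\|\le b'\|y\|$ almost everywhere. Convolve with a symmetric mollifier of small radius $\delta$. This does not change the gradient on $Y$ or on a fixed small ball about $0$, because the gradient is locally affine there. Outside that ball, the new gradient has norm at most $b'(\|y\|+\delta)\le b(\lambda)\|y\|$. Now add $\|y\|^2/(2\mu)$.
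\end{proof}

\section{Proof details}

\subsection{Proof of Lemma \ref{lem:work}}

For $\chi=1$ the inequality is Cauchy--Schwarz. For $\chi<1$, the chain rule and Fubini's theorem give
\[
\E[f(y+s\Delta)-f(y)]=\int_0^\infty\ip{\nabla f(y+t\Delta)}{\Delta}\,\PP(s>t)\,dt=\E\big[\zeta(s)\ip{g^+}{\Delta}\big].
\]
Since $\E\zeta=1$ and $\E\zeta^2=1/(1-\chi^2)$, we have $\E(1-(1-\chi^2)\zeta)^2=\chi^2$. Cauchy--Schwarz gives the inequality. Finally, $\chi=0$ means $\zeta=1$. This says that $s$ has density $\PP(s>t)$, which holds exactly when $\PP(s>t)=e^{-t}$.

\subsection{Proof of Theorem \ref{thm:hb}(a) and Theorem \ref{thm:exp}}

For HB, one step is $y^+=y+s\Delta$ and $\Delta^+=\beta\Delta-\alpha g^+$. Let $u=y-\Pi(y)$; a single minimizer is the case $X=\{x^\star\}$. Expectations below are conditional on $(y,\Delta)$.

Since $\Pi(y^+)$ is a nearest point, $\|u^+\|\le\|u+s\Delta\|$. Adding the nearest point inequalities at $y$ and at $y^+$ gives $\ip{\Pi(y^+)-\Pi(y)}{s\Delta}\ge0$. Hence $\ip{u^+}{\Delta}\le\ip u\Delta+s\|\Delta\|^2$. It follows that $Q=\frac{1-\beta}2\|u\|^2+\ip u\Delta$ satisfies
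\begin{equation}\label{eq:Q}
\E Q^+\le Q+\theta\|\Delta\|^2-\alpha\E\ip{g^+}{u^+}.
\end{equation}

Next let $\mathcal E=\|\Delta\|^2+2\alpha\beta(1-\chi^2)f(y)$ and $Z=\alpha^2\E\|g^+\|^2$. Expanding $\|\Delta^+\|^2$ and using Lemma \ref{lem:work},
\[
\E\mathcal E^+\le\mathcal E-(1-\beta^2)\|\Delta\|^2+Z+2\beta\chi\|\Delta\|\sqrt Z.
\]
Now use $2\|\Delta\|\sqrt Z\le\varrho\|\Delta\|^2+Z/\varrho$ and $1-\beta^2=\varrho^2+2\beta\chi\varrho$. This gives
\begin{equation}\label{eq:E}
\E\mathcal E^+\le\mathcal E+\varrho(\varrho+\beta\chi)\big(Z/\varrho^2-\|\Delta\|^2\big).
\end{equation}
Choose $q$ with $\theta<q<\varrho^2/(\alpha L)$, and set
\[
V=Q+\frac{q\,\mathcal E}{\varrho(\varrho+\beta\chi)}.
\]
By \eqref{eq:sector}, \eqref{eq:Q} and \eqref{eq:E},
\begin{equation}\label{eq:V}
\E V^+\le V-(q-\theta)\|\Delta\|^2-\alpha\big(1-q\alpha L/\varrho^2\big)\E\ip{g^+}{u^+}.
\end{equation}
The quadratic part of $V$ is positive definite, because $2(1-\beta)q>1-\beta^2\ge\varrho(\varrho+\beta\chi)$. By \eqref{eq:sector}, $V$ is therefore comparable to $\|u\|^2+\|\Delta\|^2$, with constants that do not involve $m$. Also $\ip{g^+}{u^+}\ge m\|u^+\|^2$ and $\|u\|\le\|u^+\|+s\|\Delta\|$. So \eqref{eq:V} gives $\E V^+\le\rho V$ for some $\rho<1$. Since $\|\Delta_0\|\le\alpha L\|u_0\|$, Theorem \ref{thm:hb}(a) follows.

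For exponential $s$ we have $\chi=0$, $\theta=1$ and $\varrho^2=1-\beta^2$, which gives sufficiency in Theorem \ref{thm:exp}. For necessity, take $f(y)=Ly^2/2$, which satisfies \eqref{eq:ball}, and take $q=1$. Then \eqref{eq:Q}, \eqref{eq:E} and \eqref{eq:V} are equalities, and $V$ is still positive definite. If $\alpha L\ge1-\beta^2$, then $\E V_k\ge V_0>0$ for all $k$. But $\E y_k^2\to0$ would imply $\E\Delta_k^2\to0$, and hence $\E V_k\to0$.

\subsection{Proof of Theorem \ref{thm:agd}(a)}

Here $\sigma=1$ and $\gamma\ge0$. Put
\[
K=\frac{\alpha(1+2\beta_2)}{1+\beta_1}=H-\frac{2\gamma\alpha}{1+\beta_1}\le H.
\]
The steady responses to the scalar inputs of frequencies $0$ and $\pi$ are as follows.
\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
g_k&v_k&\Delta_k&a_k&g_k\Delta_{k-1}\\ \hline
1&-H&-H&A_0:=2H^2(1+\gamma)&-H\\
(-1)^k&\alpha g_k/(1+\beta_1)&-Kg_k&A_\pi:=K(H+K)&K
\end{array}
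\end{equation}
Let $q=(A_0-A_\pi)/(H+K)\ge0$. We have $1+\gamma=(1-\bar\beta)/(1-\beta_1)$ and $2HK/(H+K)=\alpha(1+2\beta_2)/(1+\bar\beta)$. Hence
\begin{equation}\label{eq:balance}
A_0-qH=A_\pi+qK=\frac{KA_0+HA_\pi}{H+K}=H\Big(K+\frac{2HK(1+\gamma)}{H+K}\Big)=\frac{2H\alpha}{\Gamma}.
\end{equation}

Choose $L'\in(L,\Gamma/\alpha)$. Since $\alpha g_k=\beta_1v_k-v_{k+1}$, the expression
\[
B_k=a_k+q\ip{g_k}{\Delta_{k-1}}-\frac{2H}{L'}\|g_k\|^2
\]
is a quadratic form in $(v_{k-1},v_k,v_{k+1})$ with scalar coefficients. Every such form can be written as
\[
\Sigma_{k-1}-\Sigma_k+c_1\|v_{k+1}+v_k\|^2+c_2\|v_{k+1}-v_k\|^2+c_3\|v_{k+1}-v_{k-1}\|^2,
\]
where $\Sigma_k=\Sigma(v_k,v_{k+1})$ for a quadratic form $\Sigma$. Indeed, the telescoping forms span three of the six dimensions. They vanish on constant and on alternating sequences, and they contain no term $\ip{v_{k-1}}{v_{k+1}}$. These three tests determine $c_1,c_2,c_3$. For $B_k$, \eqref{eq:balance} gives $c_1,c_2<0$, and $c_3=-q\beta_2/(2\alpha)\le0$. So for some $c>0$, and for arbitrary vectors $v_{k-1},v_k,v_{k+1}$,
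\begin{equation}\label{eq:B}
B_k\le\Sigma_{k-1}-\Sigma_k-c\|v_k\|^2.
\end{equation}
Start from any $(v_{k-1},v_k)$ and apply zero inputs from time $k$ on. Then $B_j\ge0$ for $j\ge k$, and $\Sigma_j\to0$. Summing \eqref{eq:B} shows that $\Sigma(v_{k-1},v_k)\ge c\|v_k\|^2$.

Define
\[
V_k=\E_k\|x_{k+1}\|^2+qf(y_k)+\Sigma_k
=\|y_k+\Delta_k+\gamma v_{k+1}\|^2+\|\Delta_k\|^2+qf(y_k)+\Sigma_k.
\]
Then $c'\|y_k\|^2\le V_k\le C(\|y_k\|^2+\|v_k\|^2)$, with positive constants that do not involve $m$. By \eqref{eq:dist}, Lemma \ref{lem:work}, \eqref{eq:sector} and \eqref{eq:B},
\[
\E_{k-1}V_k\le V_{k-1}-\E_{k-1}\Big[2H(1-L/L')\,m\|y_k\|^2+c\|v_k\|^2\Big].
\]
The bracket is at least a positive multiple of $V_k$. Thus $\E_{k-1}V_k\le\rho V_{k-1}$ for some $\rho<1$, which proves \eqref{eq:stable}.

\subsection{Proof of Theorems \ref{thm:hb}(b) and \ref{thm:agd}(b)}

Sufficiency follows from part (a), since $L<2/\mu$. For necessity we give a probe to which Proposition \ref{prop:unstable} applies.

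\textbf{Theorem \ref{thm:agd}.} Let $\alpha>\mu\Gamma/2$. Take $p_k=\sqrt{1-t}+(-1)^k\sqrt t$ for $k<N$. Transients and cross terms contribute $O(1)$ to $D(p)$ and $W(p)$. So as $N\to\infty$, \eqref{eq:table} gives
\[
D(p)/N\to(1-t)A_0+tA_\pi-H\mu,\qquad W(p)/N\to tK-(1-t)H.
\]
At $t=H/(H+K)$, these limits are $H(2\alpha/\Gamma-\mu)>0$ and $0$, by \eqref{eq:balance}. Take $t$ slightly larger and then $N$ large.

\textbf{Theorem \ref{thm:hb}.} Let $2\theta\alpha>\mu\varrho^2$, and write $\Lambda\varphi=\int_0^\infty\varphi(t)\PP(s>t)\,dt$. We first find bounded continuous functions $\varphi_j$ with
\[
\Lambda\varphi_j=0,\qquad \E\varphi_j(s)\to\chi\varrho,\qquad \E\varphi_j(s)^2\to\varrho^2.
\]
If $0<\chi<1$, approximate $\varrho(1-(1-\chi^2)\zeta)/\chi$ in $L^2$ by bounded continuous functions. If $\chi=0$, approximate $\varrho(s-1)$. In both cases the target is orthogonal to $\zeta$. So $\Lambda$ tends to zero along the approximations, and we subtract these constants. If $\chi=1$, then $\Lambda$ is not $L^2$-bounded on bounded continuous functions, since otherwise the Riesz theorem would provide $\zeta$. So there are such functions $\varphi'_j$ with $\Lambda\varphi'_j=1$ and $\E\varphi'_j(s)^2\to0$, and we take $\varphi_j=\varrho(1-\varphi'_j)$.

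Put $\varphi=t_j(\varphi_j-1/j)$, where $t_j>0$ is chosen so that $\E(\beta+\varphi(s))^2=1$. Since $\varrho^2+2\beta\chi\varrho=1-\beta^2$, we have $t_j\to1$. Define a probe by
\[
\alpha p_0=-1,\qquad \alpha p_{k+1}=-\varphi(s_k)\Delta_k\quad(k+1<N).
\]
Then $\Delta_{k+1}=(\beta+\varphi(s_k))\Delta_k$ for these $k$, so $\E\Delta_k^2=1$ for $k<N$. For HB,
\[
a_k=\frac{v_{k+1}^2-\beta^2v_k^2}{(1-\beta)^2}+\sigma^2v_{k+1}^2,
\qquad\text{so}\qquad
\sum_ka_k=\frac{2\theta}{1-\beta}\sum_k\Delta_k^2.
\]
As $N\to\infty$ we obtain
\[
\frac{D(p)}N\to\frac{2\theta\alpha-\mu\E\varphi(s)^2}{\alpha(1-\beta)},\qquad
\frac{W(p)}N\to-\frac{\Lambda\varphi}\alpha=\frac{t_j}{j\alpha}.
\]
As $j\to\infty$, the first limit tends to a positive number and the second tends to zero from above. Take $j$ large and then $N$ large.

\subsection{Proof of Proposition \ref{prop:unstable}}

We first let the gradients depend on the history of the multipliers and show that the iterates grow. We then send different histories in orthogonal directions, so that a single function can produce all these gradients.

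We use the representation $\Delta_k=-\sum_{j=0}^kh_jg_{k-j}$, where
\[
h(z)=\sum_jh_jz^j=\alpha\,\frac{1+\beta_2-\beta_2z}{1-\beta_1z}.
\]
The Taylor coefficients of both $h$ and $1/h$ decay geometrically.

\medskip\noindent
\textbf{Step 1: repeating the probe.}
Let $e_{-1},e_0,e_1,\dots$ be orthonormal. Divide time into episodes of $N$ steps. For $k$ in the episode that starts at $k_0$, put
\[
\mathbf p_k=p_{k-k_0}(s_{k_0},\dots,s_{k-1})\,e_{k_0}+\eta e_k.
\]
Let $\tilde v_k,\tilde\Delta_k,\tilde a_k$ be the responses to the input $\mathbf p$, and set
\[
D_k=\tilde a_k-H\mu\|\mathbf p_k\|^2-2H\eta,\qquad
W_k=\int_0^{s_k}\ip{\mathbf p_{k+1}(s_0,\dots,s_{k-1},t)}{\tilde\Delta_k}\,dt.
\]
Different episodes use orthogonal subspaces. So $D_k$ and $W_k$ split into contributions of episodes, where we assign $-2H\eta$ to the current one. An episode's contribution to $D_k$ is bounded, and decays geometrically after the episode ends. Its contribution to $W_k$ is $O(s_k)$, and vanishes after it ends.

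The total contributions of successive episodes are i.i.d.\ with finite variance. Call their means $ND$ and $NW$. These tend to $D(p)$ and $W(p)$ as $\eta\to0$. Fix $\eta>0$ with $\eta\ne-p_0$, small enough that
\[
D>0,\qquad \kappa:=W/D\in(0,1/\mu).
\]
In Steps 2--4, $\eps>0$ is small, and all constants are independent of $\eps$, $k$ and $T$.

\medskip\noindent
\textbf{Step 2: gradients that depend on the history.}
Put
\[
\lambda=\eta\eps^2/2,\qquad r_k=(1+D\eps^2)^{k/2},\qquad S=\eps^{-1/10},\qquad M=\lceil\eps^{-4/3}\rceil.
\]
Run \eqref{eq:agd} from $y_0=e_{-1}$ with the inputs
\[
g_k=\eps r_k\mathbf p_k+\ell_ky_k,\qquad
\ell_k=\frac{\eps^2r_k^2(\frac\mu2\|\mathbf p_k\|^2+\eta)-\eps r_k\ip{\mathbf p_k}{y_k}}{\max(\|y_k\|^2,r_k^2/4)}.
\]
Define the intended function values by
\[
F_0=\kappa,\qquad F_{k+1}=F_k+\int_0^{s_k}\ip{g_{k+1}(s_0,\dots,s_{k-1},t)}{\Delta_k}\,dt.
\]
All these quantities are continuous in the multipliers. Since $y_k\in\operatorname{span}(e_{-1},\dots,e_{k-1})$,
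\begin{equation}\label{eq:fresh}
|\ip{\Delta_k}{e_k}|=h_0\eps r_k|\ip{\mathbf p_k}{e_k}|\ge c\eps r_k.
\end{equation}

Call the history \emph{tame} at time $k$ if $s_i\le S$ for $i<k$ and $\frac12\le\|y_i\|/r_i\le2$ for $i\le k$. For tame histories we show by induction that $\|g_k\|\le(1+\sup\|\mathbf p\|)\eps r_k$. The bound at earlier times gives $\|\Delta_i\|\le C\eps r_i$ for $i<k$. Hence $|\ip{\mathbf p_k}{y_k}|=|\ip{\mathbf p_k}{y_k-y_{k_0}}|\le CS\eps r_k$. Thus $|\ell_k|\le CS\eps^2$, which closes the induction. Using $r_{k-j}/r_k=1-O(j\eps^2)$, we get
\begin{equation}\label{eq:approx}
(g_k,v_k,\Delta_k)=\eps r_k\big[(\mathbf p_k,\tilde v_k,\tilde\Delta_k)+O(S\eps)\big],\qquad
\ip{g_k}{y_k}=\eps^2r_k^2\big(\tfrac\mu2\|\mathbf p_k\|^2+\eta\big).
\end{equation}
For $i\le k$ we have $|\ip{g_i}{y_k}|\le|\ip{g_i}{y_i}|+\|g_i\|\|y_k-y_i\|\le C\eps^2r_k^2(1+S(k-i))$. Summing against $|h_{k-i}|$ gives
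\begin{equation}\label{eq:tangent}
|\ip{\Delta_k}{y_k}|\le CS\eps^2r_k^2.
\end{equation}

Suppose in addition that $\frac34\le\|y_k\|/r_k\le\frac32$ and $s_k\le S$. Every continuation by $t\in[0,S]$ is then tame, and \eqref{eq:dist} and \eqref{eq:approx} give
\begin{equation}\label{eq:incr}
\|x_{k+1}\|^2-\|x_k\|^2=\eps^2r_k^2\big[D_k+\xi_k+O(S\eps)\big],\qquad
F_{k+1}-F_k=\eps^2r_k^2\big[W_k+O(S^2\eps)\big].
\end{equation}
Here $\xi_k$ is defined, for every value of $s_k$, by
\[
\eps^2r_k^2\,\xi_k=2(s_k-1)\ip{x_k-Hg_k}{\Delta_k}+\big((s_k-1)^2-\sigma^2\big)\|\Delta_k\|^2
\]
if the history is tame at time $k$, and by $\xi_k=0$ otherwise. We have $\E_k\xi_k=0$, and $\E_k\xi_k^2\le CS^2$ by \eqref{eq:tangent}.

\medskip\noindent
\textbf{Step 3: growth.}
Let $\mathcal G\subset(0,S)^T$ be the open set of histories in which any $M$ consecutive multipliers have sum greater than $M/2$, and
\begin{equation}\label{eq:good}
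\big|\|y_k\|^2-r_k^2\big|<\eps^{1/2}r_k^2,\qquad |F_k-\kappa r_k^2|<\eps^{1/2}r_k^2\qquad(0\le k\le T).
\end{equation}
We claim that
\begin{equation}\label{eq:prob}
\PP(\mathcal G)\ge(1-C\eps^{3/10})^{1+\eps^2T}.
\end{equation}
Group the episodes into blocks of $\lceil\eps^{-2}\rceil$. Call a block \emph{regular} if all its multipliers are less than $S$ and, counting from the start of the block, all partial sums of the following have modulus at most $\eps^{-5/4}$: the $s_k-1$, the $\xi_k$, and the two centered episode totals.

Condition on the past. By Markov's inequality for $s^{30}$, the first requirement fails with probability $O(\eps)$. By Doob's $L^2$ inequality, the second fails with probability at most $CS^2\eps^{-2}\eps^{5/2}=C\eps^{3/10}$. It remains to show that the history lies in $\mathcal G$ if every block that meets $[0,T)$ is regular.

In that case, a window of $M$ steps meets at most two blocks, so its sum is at least $M-4\eps^{-5/4}>M/2$. Within a block, the partial sums of $D_k-D$ and of $W_k-W$ differ by $O(S)$ from sums of centered episode totals. They are therefore $O(\eps^{-5/4})$. Assume \eqref{eq:good} before time $k$, and sum \eqref{eq:incr} over the earlier times, using summation by parts in each block. The weights $r_i^2$ grow by a fixed factor greater than one per block, and $\sum_{i<k}D\eps^2r_i^2=r_k^2-1$. We obtain
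\[
\|x_k\|^2=r_k^2\big(1+O(\eps^{3/4})\big),\qquad F_k=r_k^2\big(\kappa+O(\eps^{3/4})\big).
\]
Since $\|x_k-y_k\|=O(\eps r_k)$, \eqref{eq:good} holds at time $k$. This proves \eqref{eq:prob}.

On $\mathcal G$, \eqref{eq:approx} gives $\ip{g_k}{y_k}\ge\frac\mu2\|g_k\|^2+\lambda\|y_k\|^2$. Equivalently,
\begin{equation}\label{eq:strict}
\|g_k-y_k/\mu\|\le b(2\lambda)\|y_k\|.
\end{equation}

\medskip\noindent
\textbf{Step 4: separating the histories.}
Let $P_j$ be the projection onto $\operatorname{span}(e_j,e_{j+1},\dots)$. On $\mathcal G$, for $0\le j<k\le\min(j+M,T)$,
\begin{equation}\label{eq:riesz}
\|P_jy_k\|\ge c\eps r_k\Big(\sum_{i=j}^{k-1}s_i^2\Big)^{1/2}.
\end{equation}
To see this, write $P_jy_k=-\sum_{i=j}^{k-1}\hat s_iP_jg_i$, where $\hat s_i=\sum_{l=i}^{k-1}h_{l-i}s_l$. The coefficients of $1/h$ are summable, so $\|\hat s\|\ge c\|(s_j,\dots,s_{k-1})\|$. The matrix with columns $P_j\mathbf p_i$ is block diagonal. Its blocks are triangular and of size at most $N$, with bounded entries and with diagonal bounded away from zero. Also $r_i\ge r_k/2$ in this window. So the terms $\eps r_i\mathbf p_i$ contribute a vector of norm at least $c\eps r_k\|\hat s\|$. The terms $\ell_iy_i$ contribute at most $CS\eps^2r_k\sqrt M\|\hat s\|=o(\eps r_k)\|\hat s\|$. This proves \eqref{eq:riesz}.

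Take $0<\delta<\tau<1$. The \emph{labels} are the points $t\in(t_*+\delta\mathbb Z)\cap[\tau,S]$, and the \emph{cell} of $t$ is $[t,t+(1-\tau)\delta]$. By averaging over the offset $t_*$, we can choose it so that $s$ falls in the gaps of this grid with probability at most $\tau$.

A \emph{node} is a prefix $\nu=(t_0,\dots,t_{k-1})$, possibly empty, of a sequence of labels that lies in $\mathcal G$. Let $\R^n$ have an orthonormal basis consisting of $e_{-1}$ and one vector $e_\nu$ for each node. Write $\nu|i$ for the prefix of $\nu$ of length $i$. Define $y_\nu,g_\nu,\Delta_\nu,F_\nu$ by evaluating $y_k,g_k,\Delta_k,F_k$ at $\nu$ and replacing $e_i$ by $e_{\nu|i}$ for $0\le i\le k$.

Put $G_\nu=F_\nu-\kappa\|y_\nu\|^2$. For nodes $\nu\ne\nu'$ of lengths $k\ge k'$, we claim that
\begin{equation}\label{eq:G}
|G_\nu-G_{\nu'}|\le C\eps^{1/6}r_k\|y_\nu-y_{\nu'}\|.
\end{equation}
Let their longest common prefix have length $j$. The two branches use different basis vectors from index $j+1$ on.

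If $k-j-1\ge M$, then \eqref{eq:riesz} on the last $M$ steps gives $\|y_\nu-y_{\nu'}\|\ge c\eps r_k\sqrt M\ge c\eps^{1/3}r_k$. By \eqref{eq:good}, both values of $G$ are $O(\eps^{1/2}r_k^2)$, and \eqref{eq:G} follows.

Otherwise, put $\mathcal L=|t_j-t'_j|+\sum_{i>j}t_i+\sum_{i>j}t'_i$, where absent entries count as zero. Then
\begin{equation}\label{eq:length}
\eps r_k\,\mathcal L\le C\sqrt M\,\|y_\nu-y_{\nu'}\|.
\end{equation}
For the two sums, this follows from \eqref{eq:riesz} and Cauchy--Schwarz. For the first term it then follows from \eqref{eq:fresh}, because $(t_j-t'_j)\Delta_{\nu|j}$ differs from $y_\nu-y_{\nu'}$ by at most $C\eps r_k$ times the two sums. By \eqref{eq:approx} and \eqref{eq:tangent}, $F-\kappa\|y\|^2$ changes at rate $O(S\eps^2r_k^2)$ as the multiplier of the last step varies. Hence
\[
|G_\nu-G_{\nu'}|\le CS\eps^2r_k^2\mathcal L\le CS\eps^{1/3}r_k\|y_\nu-y_{\nu'}\|,
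\]
which again gives \eqref{eq:G}.

Let $\psi_\nu=F_\nu-\|y_\nu\|^2/(2\mu)=(\kappa-\frac1{2\mu})\|y_\nu\|^2+G_\nu$. Since $|2\kappa-1/\mu|<1/\mu$, \eqref{eq:metric} and \eqref{eq:G} give, for small $\eps$,
\begin{equation}\label{eq:lip}
|\psi_\nu-\psi_{\nu'}|\le\big(|2\kappa-1/\mu|+C\eps^{1/6}\big)\dd(y_\nu,y_{\nu'})\le b(2\lambda)\,\dd(y_\nu,y_{\nu'}).
\end{equation}
By \eqref{eq:good}, the same holds with $(y_{\nu'},\psi_{\nu'})$ replaced by $(0,0)$.

\medskip\noindent
\textbf{Step 5: one function for all histories.}
Now fix $\eps,T,\tau$ and let $\delta\to0$. Constants may depend on $\eps,T,\tau$, but not on $\delta$ or $n$. For a node $\nu=(t_0,\dots,t_{k-1})$, let
\[
Y_\nu=\Big\{e_{-1}+\sum_{i<k}s_i\Delta_{\nu|i}:\ s_i\text{ lies in the cell of }t_i\Big\}.
\]
This set is compact, contains $y_\nu$, and has diameter $O(\delta)$.

Call two nodes \emph{siblings} if they differ only in their last labels $t\ne t'$. For siblings, and for $y\in Y_\nu$ and $y'\in Y_{\nu'}$, the coordinate along $e_{\nu|k-1}$ and \eqref{eq:fresh} give
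\begin{equation}\label{eq:gap}
\|y-y'\|\ge c|t-t'|\ge c\delta.
\end{equation}
For distinct nodes that are not siblings, $\|y_\nu-y_{\nu'}\|\ge c$. This was shown directly in the first case of Step 4. In the second case it follows from \eqref{eq:length}, since $\mathcal L\ge\tau$. So the sets $Y_\nu$ and $\{0\}$ are disjoint for small $\delta$. Define $\psi(0)=0$ and
\[
\psi(y)=F_\nu+\ip{g_\nu}{y-y_\nu}-\frac{\|y\|^2}{2\mu}\qquad(y\in Y_\nu).
\]

We claim that the Lipschitz constant of $\psi$ for $\dd$ is at most $b(2\lambda)+o(1)$. Take any pairs $y\in Y_\nu$, $y'\in Y_{\nu'}$ along a sequence $\delta\to0$. After passing to a subsequence, there are two cases.

\emph{Case 1: $\|y_\nu-y_{\nu'}\|$ is bounded below.} Replacing $y,y'$ by $y_\nu,y_{\nu'}$ changes the values of $\psi$ and the distance by $O(\delta)$, so \eqref{eq:lip} applies. Pairs that contain the origin are treated in the same way.

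\emph{Case 2: $\|y_\nu-y_{\nu'}\|\to0$.} Then $\nu=\nu'$, or the nodes are siblings with $t-t'\to0$. For siblings, the points $y,y',y_\nu,y_{\nu'}$ lie in the span of the shared basis vectors. The projections of $g_\nu$ and $g_{\nu'}$ onto this span differ by $o(1)$, since $g_k$ is uniformly continuous on $[0,S]^k$. For the same reason, $F_\nu-F_{\nu'}=\ip{g_\nu}{y_\nu-y_{\nu'}}+o(|t-t'|)$. The total error $o(\delta)+o(|t-t'|)$ is $o(\|y-y'\|)$ by \eqref{eq:gap}. Thus
\[
\psi(y)-\psi(y')=\ip{g_\nu-y_\nu/\mu}{y-y'}+o(\|y-y'\|),
\]
and this is immediate when $\nu=\nu'$. Now \eqref{eq:strict} and the last bound in \eqref{eq:metric} prove the claim.

Fix $b'\in(b(2\lambda),b(\lambda))$ and a sufficiently small $\delta$. Extend $\psi$ by the same formulas to small disjoint neighborhoods of the sets $Y_\nu$, and by zero near the origin. The extension is $b'$-Lipschitz for $\dd$. For points in different neighborhoods this follows by compactness, and within one neighborhood it follows as in the case $\nu=\nu'$. Lemma \ref{lem:ext} gives a $C^\infty$ function $f$ that satisfies RC$(\mu,\lambda)$ and has $\nabla f=g_\nu$ on every $Y_\nu$.

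Run \eqref{eq:agd} on $f$ from $e_{-1}$. Suppose that $s_0,\dots,s_{T-1}$ fall in cells whose labels form a sequence $\nu\in\mathcal G$. By induction $y_k\in Y_{\nu|k}$ for all $k\le T$, so $\|y_T\|\ge r_T/2$. Since $\mathcal G$ is open, rounding to labels maps any given compact subset $\mathcal G'$ into $\mathcal G$ once $\delta$ is small. The event just described therefore has probability at least
\[
\PP(\mathcal G')-T\big(\tau+\PP(s<2\tau)\big).
\]
Choosing $\mathcal G'$, then $\tau$, then $\delta$, we can make this as close to $\PP(\mathcal G)$ as we wish. By \eqref{eq:prob},
\[
\E\|y_T\|^2\ge\tfrac18\PP(\mathcal G)\,r_T^2\ge\tfrac1{16}\rho^T,\qquad
\rho=(1+D\eps^2)(1-C\eps^{3/10})^{\eps^2}>1.
\]
Every small $\lambda$ has the form $\eta\eps^2/2$, so the first assertion follows. For the second, let $T$ be the first time with $r_T\ge2A$. Then $\eps^2T=O(1)$, and \eqref{eq:prob} tends to one as $\eps\to0$.

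\subsection{Proof of Theorem \ref{thm:local}}

Normalize $x^\star=0$ and $f(0)=0$, and let $\psi=f-\|\cdot\|^2/(2\mu)$. Define $\hat f=f$ on the ball, and $\hat f(y)=\|y\|^2/(2\mu)+\psi(Ry/\|y\|)$ outside it. Outside the ball, the chain rule assigns to the second term a gradient of norm at most $b(\lambda)R\le b(\lambda)\|y\|$. So $\hat f$ satisfies \eqref{eq:ball} everywhere. It also obeys the chain rule along lines, which is all that the stability proofs use.

Run the method on $\hat f$ with the same multipliers. The proofs above give a nonnegative supermartingale with $V_k\ge c\|y_k\|^2$ and $V_0\le C\|y_0\|^2$, where the constants do not involve $m$. By the maximal inequality, this run leaves the ball with probability at most $V_0/(cR^2)$. If it does not leave, it coincides with the run on $f$. It converges linearly almost surely, which completes the proof.

\end{document}
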